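# Partial Coverage Repair for CLO Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear optimization (CLO) with bandit feedback, historical data often leave $m$ directions of the action space uncovered. Soucar and Edmonds fill all of them with pseudo-data, and they grade policies by *rationality*, which is 0 for the worst policy and 1 for the best. We ask how much rationality can be guaranteed when only $k<m$ pseudo-observations are available. If the pseudo-actions are chosen deterministically, repairing 99% of the directions can leave the guarantee near zero. If they are randomized, we show that rationality $\Omega(k/m)$ is attainable on every action set, with an absolute constant and using only noisy signs of the pseudo-costs. On centrally symmetric action sets, deterministic injection stays at exactly $1/2$ until the repair is complete, while the optimal randomized guarantee is $1/2+\Theta(k/m)$ for $k\ge\sqrt{m\log m}$. We also give an explicit scheme, based on i.i.d. pseudo-data and the doubly robust score, that guarantees rationality $\Omega(k/(m\log m))$. A shortest path instance shows that constant rationality requires $k=\Omega(m)$.

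## 1 Introduction

In contextual linear optimization, a decision maker sees a context $X$, picks an action $z$ from a finite set $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$ for a random cost vector $Y$. Under *bandit feedback* [14], the historical data contain only the context, the action $Z$ chosen by a logging policy, and the total cost $Y^\top Z$. In a shortest path problem, for example, the log holds the duration of each trip but not the time spent on each road.

Let $f_0(x)=\mathbb E[Y\mid X=x]$ and $K=\operatorname{conv}\mathcal Z$. We identify a lottery over actions with its mean $q\in K$. For a cost vector $f$, define the range of costs and the saving over the worst action by

$$\Delta(f)=\max_{z,z'\in\mathcal Z}f^\top(z-z'),\qquad \operatorname{sav}_f(q)=\max_{z\in\mathcal Z}f^\top(z-q).$$

Soucar and Edmonds [19] define the *rationality* of a policy $\pi$ as

$$R_\pi=1-\frac{\operatorname{Reg}(\pi)}{\mathbb E\,\Delta(f_0(X))}=\frac{\mathbb E\operatorname{sav}_{f_0(X)}(\pi(X))}{\mathbb E\,\Delta(f_0(X))}.$$

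They use it to describe the logging policy. We use it to measure the learned policy when the data are too incomplete for regret to vanish.

### 1.1 Background: coverage & the cost of repairing it

Fix a context $x$, write $f=f_0(x)$, and assume without loss of generality that $\mathcal Z$ spans $\mathbb R^d$. Let $S$ be the span of the actions logged at $x$ with positive probability, and let $P_S$ be the orthogonal projection onto it. Under ignorability, the log identifies $h=P_Sf$. It says nothing about the component of $f$ in $N=S^\perp$. We call $(\mathcal Z,S,h)$ an *instance* with $m=\dim N\ge1$ *uncovered directions*.

The remedy in [19] is to inject pseudo-observations until coverage holds. The injected pseudo-actions need not be feasible. A complete repair takes at least $m$ of them, and each needs a credible cost from an expert or a simulator. We study what happens when fewer are available.

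**Definition 1.1 (Injection scheme).** *A scheme with budget $k$ chooses pseudo-actions $a_1,\dots,a_k\in\mathbb R^d$ in turn, receives the pseudo-cost $a_i^\top f$ after each choice, and outputs a lottery $q\in K$. It guarantees rationality $\rho$ if*

$$\mathbb E\operatorname{sav}_f(q)\ge\rho\,\Delta(f)\qquad\text{for all }f\in h+N.$$

*Let $\rho_k$ be the supremum of such $\rho$ over measurable randomized schemes. Let $\rho_k^{\rm det}$ be the supremum over deterministic schemes, which may still output a lottery.*

A policy that meets this guarantee at each context has $R_\pi\ge\rho$. Remark 3.3 treats inaccurate pseudo-costs, and remark 3.4 treats budgets shared across contexts.

In a multi-armed bandit with $m$ unlogged arms, revealing $k$ of them at random finds the best arm with probability at least $k/m$. This argument does not extend to general action sets. An action that looks good in the revealed directions also moves in the others, and the unseen costs can cancel the gain. This leads to our question: **does repairing a fraction of the missing coverage always guarantee a comparable amount of rationality?**

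The answer is yes if the pseudo-actions are randomized, and no otherwise. The table gives the worst case over instances with $m$ uncovered directions. Throughout, $c$ and $C$ denote positive absolute constants.

| Action sets and budget | Deterministic | Randomized |
|---|---|---|
| centrally symmetric, $\sqrt{m\log m}\le k<m$ | exactly $1/2$ | $1/2+\Theta(k/m)$ |
| arbitrary, $k=\theta m$ with $\theta<1$ | at most $\frac{C}{1-\theta}\sqrt{\frac{\log m}{m}}$ | between $c\theta$ and $C\sqrt{\theta\log(e/\theta)}$ |

In section 2 we compute the value of deterministic injection. In section 3 we give two randomized schemes, the first of which is our main result. In section 4 we construct instances that limit every scheme. Proofs are in appendix A.

### 1.2 Background: linear measurements & preference elicitation

The regret bounds of [14, 19] assume coverage, either in the log or after injection. Rationality is the normalization known in combinatorial optimization as the differential approximation ratio [21]. With no information, the classical bound on Minkowski asymmetry guarantees $1/(m+1)$; see [3] for this measure. Gluskin, Litvak and Tomczak-Jaegermann [13] constructed bodies whose high-rank projections are all far from symmetric. Section 2 translates these facts to our setting and serves as the baseline.

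Work on preference elicitation usually recovers the whole cost vector. For example, Ge, Juba and Vorobeychik [12] reach Euclidean accuracy $\varepsilon$ with $O(m\log(\sqrt m/\varepsilon))$ noiseless comparisons. Such bounds give nothing for $k<m$. Krieg [15] compares randomized and deterministic optimization over symmetric convex classes, including linear objectives under linear measurements, and Krieg, Novak and Ullrich [16] do the same for approximation. They bound the ratio of the two minimax errors by polynomial factors. That does not determine how far below its trivial value the randomized error lies.

We know of no earlier guarantee of order $k/m$ for all action sets, and of no earlier $O_\varepsilon(m)$ comparison bound for all action sets. Our proof borrows the linear tilts of stochastic localization [9, 11]. Its potential is a reweighted value of Thompson sampling, and dimension enters through a trace, as it does for Russo and Van Roy [18]. Our second scheme relies on the $MM^*$ estimate for non-symmetric bodies, proved up to polylogarithmic factors by Bizeul and Klartag [5] and sharply by Bizeul [4].

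## 2 Partial repair through deterministic injection

The Minkowski asymmetry of a convex body $U$ is

$$s(U)=\min\{s:\ -(U-u)\subseteq s(U-u)\text{ for some }u\in U\}.$$

It lies between $1$ and $\dim U$, and equals $1$ exactly when $U$ is centrally symmetric.

**Proposition 2.1 (Deterministic value).** *For every instance and $0\le k<m$,*

$$\rho_k^{\rm det}=\sup\Big\{\frac1{1+s(P_{N'}K)}:\ N'\subseteq N,\ \dim N'=m-k\Big\}.$$

*In particular, if $K$ is centrally symmetric then $\rho_k^{\rm det}=1/2$ for every $k<m$.*

For example, take the $5\times5$ grid of [19] with a single logged path, so that $m=16$ and $P_NK$ is an affine copy of $K$. A unit flow $q$ satisfies $-(K-q)\subseteq s(K-q)$ exactly when every arc carries at least $1/(1+s)$. Eight paths cover all arcs, and a directed cut has eight arcs. Hence $\rho_0=1/8$.

Without symmetry, even an almost complete repair can be nearly worthless. The next statement is the phenomenon of [13], for which we include a short proof.

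**Proposition 2.2.** *For all $0\le k<m$ there is an instance with $m$ uncovered directions and*

$$\rho_k^{\rm det}\le \frac{C\sqrt{m\log 2m}}{m-k}.$$

In both propositions, the worst cost vector lies in the directions that the scheme never examines. Randomization makes those directions unpredictable.

## 3 Randomized pseudo-data injection

We first allow each pseudo-action to depend on earlier answers. We then consider pseudo-actions drawn i.i.d. from a fixed distribution, as in [19].

### 3.1 Pseudo-data injection by adaptive comparisons

The first scheme needs very little from each pseudo-cost. A *comparison with reliability* $\eta\in(0,1]$ returns a bit in $\{-1,1\}$ whose conditional mean given the past is $\eta\operatorname{sign}(a^\top f)$, where $\operatorname{sign}0=0$. Every pseudo-action we use is a multiple of a difference of two lotteries. The bit is therefore a noisy answer to the question of which lottery is cheaper.

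**Theorem 3.1.** *Let $k\ge1$, $\eta\in(0,1]$, $\theta=\eta^2k/(m+1)$, and*

$$\gamma(\theta)=\max\Big\{\frac{\theta}{8+16\theta},\ 1-5\theta^{-1/3}\Big\}.$$

*For every instance and every $\varepsilon>0$, there is a randomized scheme that uses at most $k$ comparisons of reliability $\eta$ and finds lotteries $q,q'$ with*

$$\mathbb E\,[f^\top(q'-q)]\ge(\gamma(\theta)-\varepsilon)\,\Delta(f)\qquad\text{for all }f\in h+N.\tag{1}$$

*Consequently, for $k\le m$,*

$$\rho_k\ge\frac{k}{24(m+1)},\qquad\text{and}\qquad\rho_k\ge\frac12+\frac k{48(m+1)}\quad\text{if $K$ is centrally symmetric.}$$

The bound does not depend on the number of actions, the shape of $K$, the scale of the costs, or a margin condition. The second term of $\gamma$ covers larger budgets: $O(m/(\eta^2\varepsilon^3))$ comparisons give rationality $1-\varepsilon$, with no factor of $\log m$.

The key step is the choice of comparison. Given a posterior $\mu$ on normalized cost vectors, we consider pseudo-actions with density proportional to

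$$\exp\Big(-\int|a^\top f|\,d\mu(f)\Big).$$

Integration by parts gives an exact formula for the average progress of such a comparison, and this progress is at least $1/(2m+2)$. The Brascamp–Lieb inequality shows that the same quantity bounds the imbalance between the two answers. A stopping argument accumulates the progress, and the minimax theorem removes the prior.

### 3.2 Pseudo-data injection from a fixed distribution

Let $U=P_NK$. Let $\bar u$ and $\Gamma$ be the mean and covariance of the uniform distribution on $U$, and put $p(g)=\max_{u\in U}g^\top(u-\bar u)$. For a budget $k=2r$, draw $a_1,\dots,a_{2r}$ i.i.d. from $\mathcal N(0,\Gamma)$ and let $y_i=a_i^\top f$. Then proceed as follows.

1. (Hedge) Find $q_0\in\arg\min\{h^\top q:q\in K,\ P_Nq=\bar u\}$. Linear programming duality gives $f^\circ\in h+N$ for which $q_0$ is optimal over all of $K$.
2. (Fit) Find $\hat f\in h+N$ minimizing $p(\hat f-f^\circ)$ subject to $a_i^\top\hat f=y_i$ for $i\le r$.
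3. (Debias) Average the doubly robust score of [14] over the remaining pseudo-data:
$$\tilde f=\hat f+\frac1r\sum_{i>r}\Gamma^\dagger a_i\,(y_i-a_i^\top\hat f).$$
4. (Mix) Play $\tilde z\in\arg\min_{z\in\mathcal Z}\tilde f^\top z$ with probability $1/(1+\kappa)$, and play $q_0$ otherwise.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, with $\kappa=C_0m\log(2m)/k$, every $f\in h+N$ satisfies*

$$\mathbb E\Big[f^\top\tilde z-\min_{z\in\mathcal Z}f^\top z\Big]\le\kappa\operatorname{sav}_f(q_0).\tag{2}$$

*Consequently the scheme guarantees rationality $k/(k+C_0m\log 2m)$.*

Inequality (2) says that the two candidates cannot both fail. If the hedge $q_0$ is nearly the worst decision, then the unknown part of $f$ lies in a small multiple of the polar of $U-\bar u$. The fit and the debiasing step then contribute one mean width each, and the $MM^*$ estimate bounds their product.

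**Remark 3.3 (Inaccurate priors).** *Suppose that a scheme guaranteeing $\rho$ is run on a believed cost vector $f_Q$, which may also contain estimation error in the covered directions. Both $\operatorname{sav}_f(q)$ and $\Delta(f)$ change by at most $\Delta(f-f_Q)$ when $f$ is replaced by $f_Q$. Hence*

$$\mathbb E\operatorname{sav}_f(q)\ge\rho\Delta(f)-2\Delta(f-f_Q).$$

*No inverse eigenvalue of a Gram matrix appears, in contrast to [19, theorem 3.2].*

**Remark 3.4 (Shared budgets).** *Suppose there are finitely many contexts and $f_0(x)=W\phi(x)$ with $W\in\mathbb R^{d\times d'}$. The whole problem is then one instance, with cost vector $W$, actions $\mathbb E[\pi(X)\phi(X)^\top]$, and at most $dd'$ uncovered directions. Both theorems bound $R_\pi$ directly, with $k$ counting pseudo-observations over all contexts. Here a pseudo-action may combine several contexts.*

## 4 Hard instances

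The following bounds hold for all schemes in definition 1.1. In particular, they allow adaptivity and exact real-valued pseudo-costs.

### 4.1 Symmetric action sets

**Theorem 4.1.** *For all $1\le k\le m$ there is an instance with $m$ uncovered directions and centrally symmetric $K$ such that*

$$\rho_k\le\frac12+C\Big(\frac km+\sqrt{\frac{\log 2m}m}\Big).$$

Thus the rate $k/m$ in (1) is optimal for $\sqrt{m\log m}\le k\le m$. In this range, exact pseudo-costs improve the worst-case advantage over $1/2$ by only a constant factor compared with their signs.

Counting bits cannot prove theorem 4.1. By Barvinok's approximation of symmetric bodies by polytopes [2], $k$ *arbitrary* bits about $f$ would give an advantage of $\sqrt{k/m}$, up to a logarithmic factor. We instead use $e^{O(k)}$ random actions. This is enough that linear measurements cannot distinguish a noisy copy of one of them from a Gaussian vector. It is too few for any action to align well with the measured part of that vector.

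### 4.2 Shortest paths

**Theorem 4.2.** *For all $1\le k\le m$ there is a shortest path instance on a series-parallel network, with $m$ uncovered directions, such that $\rho_k\le C\sqrt{\theta\log(e/\theta)}$, where $\theta=k/m$.*

Together, theorems 3.1 and 4.2 show that rationality bounded away from zero can be guaranteed on all instances if and only if $k/m$ is bounded away from zero. The proof uses the Gaussian channel method from adaptive sparse recovery [1, 17].

## 5 Discussion & limitations

Partial coverage repair has a value that is uniform over action sets, provided that the repaired directions are randomized. Our results have four main limitations. First, the rate is tight for (1) and for symmetric action sets, but for arbitrary action sets we leave a gap between $\theta$ and $\sqrt{\theta\log(e/\theta)}$. Second, the scheme of theorem 3.1 comes from a minimax argument, and we do not claim that it is efficient. The explicit scheme of theorem 3.2 loses a logarithm, and we do not know whether i.i.d. injection must. Third, both schemes use infeasible pseudo-actions. We do not know whether feasible ones achieve the same rate. Fourth, the guarantees are in expectation over the scheme's randomness, and we have neither optimized the constants nor tested the schemes numerically.

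## References

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, 2013.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

[3] A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Mathematical Programming*, 111, 2008.

[4] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

[5] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

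[9] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[10] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[12] L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

[13] E. D. Gluskin, A. E. Litvak, and N. Tomczak-Jaegermann. An example of a convex body without symmetric projections. *Israel Journal of Mathematics*, 124, 2001.

[14] Y. Hu, N. Kallus, X. Mao, and Y. Wu. Contextual linear optimization with partial feedback. Preprint, 2024.

[15] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.

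[16] D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

[17] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In *SODA*, 2013.

[18] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[19] J. Soucar and R. Edmonds. Pseudo-data injection for CLO bandit problems. Manuscript, University of Southern California.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] E. Zemel. Measuring the quality of approximate solutions to zero-one programming problems. *Mathematics of Operations Research*, 6, 1981.

# Appendix

## A Proofs

We use two reductions for the hard instances.

*Blank logs.* Let $\mathcal W$ be a finite set that affinely spans $\mathbb R^m$. Take $\mathcal Z=\{1\}\times\mathcal W$, and let the log consist of one action $(1,w_0)$ with cost zero. There are $m$ uncovered directions, and the consistent costs are $w\mapsto g^\top(w-w_0)$ for $g\in\mathbb R^m$. Savings and ranges ignore the constant term, and every pseudo-cost is a linear functional of $g$. We call this the *blank instance* on $\mathcal W$.

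*Gaussian transcripts.* To bound $\rho_k$ from above, we average definition 1.1 over a random cost vector. It then suffices to bound the average performance of a deterministic scheme that outputs a single action. By Gram–Schmidt, we may assume that its queries are the orthonormal rows $a_i$ of a matrix $A(y)$, where $a_i$ depends only on the earlier answers $y_1,\dots,y_{i-1}$. Suppose the cost vector is $\xi+\sigma G$ with $G$ standard Gaussian and independent of $\xi$. Given $\xi$ and the past, $a_i^\top G$ is standard Gaussian. So, given $\xi$, the vector of $r$ answers has density

$$(2\pi\sigma^2)^{-r/2}\exp\big(-|y-A(y)\xi|^2/2\sigma^2\big).\tag{3}$$

### A.1 Proof of proposition 2.1

*Proof.* Fix $N'\subseteq N$ of dimension $m-k$ and let $U=P_{N'}K$. This set spans $N'$ and contains $0$, the image of a logged action. It is therefore a convex body in $N'$.

For the lower bound, query a basis of $N\cap N'^\perp$. This determines $h'$ such that $f\in h'+N'$. Let $u$ attain $s=s(U)$, and output a minimizer $q$ of $h'^\top q$ over $\{q\in K:P_{N'}q=u\}$. Then $q$ also minimizes $f^\top q$ over this set.

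Let $z^*$ be optimal for $f$. The point $u-(P_{N'}z^*-u)/s$ lies in $U$, so it equals $P_{N'}q'$ for some $q'\in K$. The lottery $(z^*+sq')/(1+s)$ projects to $u$ and saves at least $\Delta(f)/(1+s)$. Hence $q$ saves at least as much.

For the upper bound, take a deterministic scheme guaranteeing $\rho>0$ and run it on $f=h$. Let $q$ be its output, and let $N'\subseteq N$ be a subspace of dimension $m-k$ orthogonal to its queries. The scheme outputs $q$ on $h+tg$ for every $g\in N'$ and $t>0$. Put $u=P_{N'}q$ and let $p$ be the support function of $U-u$. Dividing the guarantee by $t$ and letting $t\to\infty$ gives

$$p(g)\ge\rho\,\big(p(g)+p(-g)\big)\qquad\text{for all }g\in N'.$$

This says that $-(U-u)\subseteq\frac{1-\rho}{\rho}(U-u)$, so $\rho\le1/(1+s(U))$. ∎

### A.2 Proof of proposition 2.2

*Proof.* Put $j=m-k$. We may assume that $j\ge C\sqrt{m\log 2m}$ for a large $C$, which also makes $m$ large. Draw $J=m^3$ independent uniform vectors $u_i\in\{-1,1\}^m$, and put $t=3\sqrt{m\log m}$.

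Fix an orthogonal projection $P$ of rank $j$. Call $i$ *bad* if $|Pu_i|^2<j/2$, or if $|u_i^\top Pu_l|>t$ for some witness $l\ne i$. Suppose that at least $J/2$ indices are bad. A uniformly random subset contains a given bad index and omits its chosen witness, if it needs one, with probability at least $1/4$. So there is a set $I$ of at least $J/8$ indices, each of which is bad using only witnesses outside $I$.

Fix $I$ and condition on the vectors outside it. These events are then independent. By the inequalities of Chebyshev and Hoeffding, each has probability at most

$$8/j+2Je^{-t^2/2m}\le10/\sqrt m.$$

Hence at least $J/2$ indices are bad with probability at most $2^J(10/\sqrt m)^{J/8}\le e^{-J}$.

The projections of rank $j$ have a $1/m$-net in operator norm of size at most $(3m)^{m^2}$. Passing to the net changes each $u_i^\top Pu_l$ by at most $1$. The $u_i$ also affinely span $\mathbb R^m$ with probability tending to one. We can therefore fix affinely spanning $u_i$ such that, for every $P$, at least $J/2$ indices satisfy

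$$|Pu_i|^2\ge j/2-1,\qquad|u_i^\top Pu_l|\le t+1\quad(l\ne i).$$

Run a deterministic scheme on the blank instance on $\{u_i\}$ with $g=0$. Let $P$ project onto a $j$-dimensional subspace orthogonal to its queries. The output lottery gives weight at most $2/J$ to one of the above indices $i$. The scheme has the same output on $g=-Pu_i$. There its saving is at most $2(t+1)+2m/J$, while the range of costs is at least $j/2-t-2\ge j/4$. ∎

### A.3 Proof of theorem 3.1

Let $D=K-K$, $H=\operatorname{span}D$, $E=P_H(N+\mathbb Rh)$, and $n=m+1\ge\dim E$. We only query vectors in $E$ and only evaluate $f$ on $D$. We may therefore replace $f$ by $P_Hf\in E$.

On $E$, the function $\Delta(f)=\max_{v\in D}f^\top v$ is a norm. Let $\Omega=\{f\in E:\Delta(f)=1\}$. For $f\in\Omega$, let $v(f)$ be the first maximizing vertex of $D$ in a fixed order, so that $f^\top v(f)=1$. The scheme will output a vector $v=q'-q\in D$.

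**Lemma A.1 (One comparison).** *Let $\mu$ be a Borel probability measure on $\Omega$ and let $0\le\lambda<1$. For $a\in E$ define*

$$\big(b(a),F(a),V(a)\big)=\int\operatorname{sign}(a^\top f)\,\big(1,f,v(f)\big)\,d\mu(f).$$

*Then some $a\in E$ satisfies $F(a)^\top V(a)-\lambda b(a)^2\ge(1-\lambda)/(2n)$.*

*Proof.* Let $E'$ be the span of the support of $\mu$. For $\tau>0$, put $\psi(t)=\sqrt{t^2+\tau^2}$ and

$$\Psi(a)=\int\psi(a^\top f)\,d\mu(f),\qquad a\in E'.$$

The function $\Psi$ is smooth and even, and its Hessian is positive definite. It satisfies $\Psi_0\le\Psi\le\Psi_0+\tau$, where $\Psi_0(a)=\int|a^\top f|\,d\mu$ is a norm on $E'$.

Let $a$ have density proportional to $e^{-\Psi}$ on $E'$. Define $b_\tau,F_\tau,V_\tau$ with $\psi'$ in place of $\operatorname{sign}$, and set

$$W=\mathbb E_a\int\psi''(a^\top f)\,d\mu(f).$$

We establish three facts about $W$. The integrations by parts below are valid because $\psi'$ and $\psi''$ are bounded and $e^{-\Psi}$ decays exponentially.

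First, $F_\tau=\nabla\Psi$. For every fixed $f\in E'$, integration by parts gives

$$\mathbb E_a\big[F_\tau(a)\,\psi'(a^\top f)\big]=\mathbb E_a\big[\psi''(a^\top f)\big]\,f.$$

Take the inner product with $v(f)$ and integrate over $\mu$. Since $f^\top v(f)=1$,

$$\mathbb E_a\big[F_\tau^\top V_\tau\big]=W.\tag{4}$$

Second, the Brascamp–Lieb inequality [8, theorem 4.1] states that $\operatorname{Var}\varphi(a)\le\mathbb E_a[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi]$ for $C^1$ functions $\varphi$ of finite variance. The function $b_\tau$ is odd, so it has mean zero. For every $u\in E'$, Cauchy–Schwarz gives

$$(u^\top\nabla b_\tau)^2=\Big(\int\psi''(a^\top f)\,u^\top f\,d\mu\Big)^2\le\Big(\int\psi''(a^\top f)\,d\mu\Big)\,u^\top\nabla^2\Psi\,u.$$

Taking $u=(\nabla^2\Psi)^{-1}\nabla b_\tau$ shows that $\nabla b_\tau^\top(\nabla^2\Psi)^{-1}\nabla b_\tau\le\int\psi''(a^\top f)\,d\mu$. Hence

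$$\mathbb E_a\,b_\tau^2\le W.\tag{5}$$

Third, let $T=a^\top f$, with $f\sim\mu$ independent of $a$. Since $t\psi'(t)\ge|t|-\tau$, integration by parts gives

$$\mathbb E|T|-\tau\le\mathbb E_a[a^\top\nabla\Psi]=\dim E'\le n.$$

Given $f$, the density of $T$ is even and log-concave, so it is a mixture of uniform densities on intervals $[-\zeta,\zeta]$. Averaging over $f$ as well, we have $\mathbb E\zeta=2\mathbb E|T|$. By Jensen's inequality,

$$W=\mathbb E\psi''(T)=\mathbb E\frac{\psi'(\zeta)}\zeta\ge\mathbb E\frac1{\zeta+\tau}\ge\frac1{2n+3\tau}.\tag{6}$$

Combining (4)–(6) gives $\mathbb E_a[F_\tau^\top V_\tau-\lambda b_\tau^2]\ge(1-\lambda)/(2n+3\tau)$. Let $\tau\to0$. By dominated convergence, $F^\top V-\lambda b^2$ has mean at least $(1-\lambda)/(2n)$ under the density proportional to $e^{-\Psi_0}$. Some $a$ attains at least the mean. ∎

A *tree* is a deterministic scheme that makes at most $k$ comparisons and outputs a point $v\in D$. Its *value* against a prior $\nu$ on $\Omega$ is $\mathbb E[f^\top v]$ for $f\sim\nu$.

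**Lemma A.2 (Many comparisons).** *Against every prior $\nu$ on $\Omega$ that is invariant under $f\mapsto-f$, some tree has value at least $\gamma(\theta)$.*

*Proof.* Fix $L>1$ and $\lambda\in[0,1)$. Consider a node reached by queries $a_1,\dots,a_j$ and answers $w_1,\dots,w_j$. Attach to it the measure

$$d\nu_w(f)=\prod_{i\le j}\big(1+\eta w_i\operatorname{sign}(a_i^\top f)\big)\,d\nu(f).$$

The probability of reaching the node with $f\in B$ is $2^{-j}\nu_w(B)$. Define

$$(\ell_w,F_w,V_w)=\int(1,f,v(f))\,d\nu_w,\qquad \Phi_w=F_w^\top V_w.$$

Since $f^\top v\le1$ on $\Omega\times D$, we have $\Phi_w\le\ell_w^2$. At the root, $\ell=1$, and $\Phi=0$ by symmetry.

The tree stops when $j=k$ or $\ell_w\ge L$. Otherwise it queries the vector $a$ given by lemma A.1 for $\mu=\nu_w/\ell_w$, or any vector if $\ell_w=0$. The two children have moments

$$(\ell_w,F_w,V_w)\pm\eta\ell_w\,\big(b(a),F(a),V(a)\big).$$

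The average of $\Phi-\lambda\ell^2$ over the two children therefore exceeds its value at the parent by

$$\eta^2\ell_w^2\big(F(a)^\top V(a)-\lambda b(a)^2\big)\ge\frac{(1-\lambda)\eta^2}{2n}\,\ell_w^2.\tag{7}$$

At a leaf, the tree outputs $V_w/\ell_w\in D$ if $\Phi_w>0$, and $0$ otherwise.

Let $\mathbb E_0$ denote expectation when the tree is descended using fair coins, and write $\ell,\Phi$ for the values at the leaf. Then $\mathbb E_0\ell=1$. Also $\ell<2L$, because one step at most doubles the mass. With the convention $0/0=0$, the value of the tree is $\mathbb E_0[\Phi^+/\ell]$.

Let $\alpha=\mathbb E_0[\ell\,\mathbf 1\{\ell\ge L\}]$, which is the true probability of reaching the threshold. For each $j<k$, the non-leaf nodes at depth $j$ satisfy $\sum2^{-j}\ell_w\ge1-\alpha$. By Cauchy–Schwarz they satisfy $\sum2^{-j}\ell_w^2\ge(1-\alpha)^2$. Summing (7) over the tree gives

$$\mathbb E_0\Phi\ge\lambda\,(\mathbb E_0\ell^2-1)+\frac{(1-\lambda)\theta}2\,(1-\alpha)^2.\tag{8}$$

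For the first term of $\gamma$, take $L=2$ and $\lambda=2\theta/(1+2\theta)$. Since $(\ell-1)^2\ge\ell/2$ for $\ell\ge2$, we have $\mathbb E_0\ell^2-1=\mathbb E_0(\ell-1)^2\ge\alpha/2$. Thus

$$\mathbb E_0\Phi\ge\frac{\lambda\alpha}2+\frac{(1-\lambda)\theta}2(1-2\alpha)=\frac\theta{2+4\theta}.$$

As $\ell<4$, the value is at least $\theta/(8+16\theta)$.

For the second term we may assume $\theta>125$. Take $L=\theta^{1/3}$ and $\lambda=1-1/(2L)$. Since $\mathbb E_0\ell^2\le2L$, inequality (8) gives

$$\mathbb E_0[\ell^2-\Phi]+\frac\theta{4L}(1-\alpha)^2\le(1-\lambda)\mathbb E_0\ell^2+\lambda\le2.$$

Both terms on the left are nonnegative, so each is at most $2$. The value is then at least

$$\mathbb E_0\Big[\frac \Phi\ell\,\mathbf 1\{\ell\ge L\}\Big]\ge\alpha-\frac{\mathbb E_0[\ell^2-\Phi]}L\ge1-\sqrt{\frac{8L}\theta}-\frac2L\ge1-5\theta^{-1/3}.\qquad∎$$

*Proof of theorem 3.1.* Comparisons are discontinuous in $f$, so we smooth before applying the minimax theorem. The case $f=0$ is trivial. For $f\ne0$ write $\bar f=f/\Delta(f)$.

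Let $O$ be a random orthogonal map of $E$ with a continuous density with respect to Haar measure. Take its support so close to the identity that $\Delta(\overline{Of}-\bar f)\le\varepsilon/4$ for all $f\neq0$. Let $\sigma$ be an independent uniform sign, and let $\nu_f$ be the law of $\sigma\overline{Of}$.

The map $f\mapsto\nu_f$ is continuous in total variation on the Euclidean unit sphere. Indeed, nearby unit vectors differ by an orthogonal map $R$ near the identity, and the law of $OR$ is then close to that of $O$. By compactness, there are $f_1,\dots,f_J$ such that every $\nu_f$ is within $\varepsilon/4$ of some $\nu_{f_i}$ in total variation.

Every mixture of the $\nu_{f_i}$ is symmetric, so lemma A.2 gives a tree of value at least $\gamma=\gamma(\theta)$ against it. Apply the minimax theorem to the closed convex hull of the trees' value vectors in $[-1,1]^J$. We obtain a finite mixture of trees with value at least $\gamma-\varepsilon/4$ against each $\nu_{f_i}$. It has value at least $\gamma-3\varepsilon/4$ against every $\nu_f$.

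The scheme draws $O$, $\sigma$ and a tree from this mixture. When the tree asks for $a$, the scheme queries $\sigma O^\top a$. When the tree outputs $v$, the scheme outputs $\sigma v$. The tree sees comparisons about $\sigma\overline{Of}$, so

$$\mathbb E[\bar f^\top\sigma v]\ge\mathbb E[(\sigma\overline{Of})^\top v]-\varepsilon/4\ge\gamma-\varepsilon.$$

Writing $\sigma v=q'-q$ with $q,q'\in K$ proves (1).

Since $\operatorname{sav}_f(q)\ge f^\top(q'-q)$, we have $\rho_k\ge\gamma$. If $K$ is symmetric about $o$, then $o+(q-q')/2$ lies in $K$ and saves $\Delta(f)/2+f^\top(q'-q)/2$. This gives $\rho_k\ge(1+\gamma)/2$. Finally, for $\eta=1$ and $k\le m$ we have $\theta\le1$, and so $\gamma\ge\theta/24$. ∎

### A.4 Proof of theorem 3.2

*Proof.* Write $g=f-f^\circ$, $\hat g=\hat f-f^\circ$ and $\tilde g=\tilde f-f^\circ$, all of which lie in $N$. Since $q_0$ is optimal for $f^\circ$,

$$\operatorname{sav}_f(q_0)=\max_{z\in\mathcal Z}\,(f^\circ+g)^\top(z-q_0)\ge\max_{z\in\mathcal Z}g^\top(z-q_0)=p(g).\tag{9}$$

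Change coordinates on $N$, applying $\Gamma^{-1/2}$ to actions and $\Gamma^{1/2}$ to costs. The $a_i$ become standard Gaussian, and $U_0=U-\bar u$ becomes isotropic. Let $w(T)=\mathbb E\sup_{t\in T}G^\top t$ denote Gaussian width, and let $U_0^\circ=\{p\le1\}$. We use two known results.

- For an isotropic convex body $U_0\subset\mathbb R^m$, we have $w(U_0)\,w(U_0^\circ)\le Cm\log 2m$ [4, corollary 1.5].
- For a bounded set $T\subset\mathbb R^m$ and an $r\times m$ standard Gaussian matrix $A$, we have $\mathbb E\operatorname{diam}(T\cap\ker A)\le Cw(T)/\sqrt r$ [20, theorem 9.4.2].

The true $f$ is feasible in step 2, so $p(\hat g)\le p(g)$. The error $e=g-\hat g$ therefore lies in $p(g)(U_0^\circ-U_0^\circ)$, and it is orthogonal to $a_1,\dots,a_r$. The second result gives

$$\mathbb E|e|\le C\,p(g)\,w(U_0^\circ)/\sqrt r.\tag{10}$$

Now condition on $e$. We have $\tilde g-g=\frac1r\sum_{i>r}(a_ia_i^\top-I)e$. Let $a_i'$ be independent copies of the $a_i$, and put $b_i=(a_i+a_i')/\sqrt2$ and $b_i'=(a_i-a_i')/\sqrt2$. These are independent standard Gaussian vectors, and

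$$a_ia_i^\top-a_i'a_i'^\top=b_ib_i'^\top+b_i'b_i^\top.$$

Let $\omega(x)=p(x)+p(-x)$, which is a norm. Jensen's inequality and the triangle inequality give

$$\mathbb E\,\omega(\tilde g-g)\le\frac2r\,\mathbb E\,\omega\Big(\sum_{i>r}b_i\,(b_i'^\top e)\Big)\le\frac{4|e|\,w(U_0)}{\sqrt r}.\tag{11}$$

The last step holds because, given the $b_i'$, the sum is a standard Gaussian vector multiplied by $(\sum_i(b_i'^\top e)^2)^{1/2}$.

If $z^*$ is optimal for $f$, then $f^\top(\tilde z-z^*)\le(f-\tilde f)^\top(\tilde z-z^*)\le\omega(\tilde g-g)$. Combining this with (9)–(11) and the first result proves (2).

Inequality (2) is equivalent to $\mathbb E\operatorname{sav}_f(\tilde z)+\kappa\operatorname{sav}_f(q_0)\ge\Delta(f)$. Dividing by $1+\kappa$ gives the guarantee. ∎

### A.5 Proof of theorem 4.1

*Proof.* Since $\rho_k$ is nondecreasing in $k$ and $C$ may be large, we may assume that $m$ is large and $\sqrt m\le k\le m/2$. Put $r=k+1$ and $J=\lceil e^{4r}\rceil$.

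*The action set.* Draw $u_1,\dots,u_J$ independently from the standard Gaussian law $P$ on $\mathbb R^m$, and let $P_J$ be their empirical law. Sets defined by one quadratic inequality have VC dimension at most $(m+1)^2$. The relative Vapnik–Chervonenkis inequalities [6, theorem 5.1] and Sauer's lemma show that, with probability at least $0.9$, all such sets $B$ satisfy

$$|P_J(B)-P(B)|\le\sqrt{(M/J)\max\{P(B),P_J(B)\}},\qquad M=\lceil Cm^3\rceil.$$

In particular,

$$|P_J(B)-P(B)|\le\delta:=\sqrt{M/J},\qquad P_J(B)\le2P(B)+M/J.\tag{12}$$

By Gaussian concentration, we can fix a sample that satisfies (12), spans $\mathbb R^m$, and has $\max_j|u_j|^2\le Cm$ and $J^{-1}\sum_j|u_j|^2\ge m/2$.

If $A$ has $r$ orthonormal rows, then $P(|Au|^2>20r)\le2^{r/2}e^{-5r}\le1/J$. So (12) gives, for every such $A$,

$$\#\{j:|Au_j|^2>20r\}\le M+2.\tag{13}$$

Take the blank instance on $\{\pm u_j\}$, with cost $g=u_I+G$ for a uniform index $I$. Let $\|g\|=\max_j|g^\top u_j|$. The range of costs is $2\|g\|$, and $\mathbb E\|g\|\ge\mathbb E\,g^\top u_I\ge m/2$. An output $\pm u_{\hat\jmath}$ saves at most $\|g\|+|g^\top u_{\hat\jmath}|$. It therefore suffices to prove, for every deterministic scheme, that

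$$\mathbb E|g^\top u_{\hat\jmath}|\le C\big(r+\sqrt{m\log m}\big).\tag{14}$$

Give the scheme one last query so that $u_{\hat\jmath}$ lies in the row space of $A(y)$. Then $|g^\top u_{\hat\jmath}|$ equals $\Lambda(y):=|y^\top A(y)u_{\hat\jmath}|$, a function of the $r$ answers.

*The answers are nearly Gaussian.* By (3), they have density

$$p_1(y)=(2\pi)^{-r/2}\int e^{-|y-A(y)u|^2/2}\,dP_J(u).$$

Replacing $P_J$ by $P$ gives the density $p_0$ of $\mathcal N(0,2I_r)$, whatever $A(y)$ is. The integrand takes values in $[0,1]$, and its superlevel sets are defined by quadratic inequalities. Thus (12) gives $|p_1-p_0|\le(2\pi)^{-r/2}\delta$. Using $\min\{s,t\}\le\sqrt{st}$ and $r\ge\sqrt m$,

$$\int(p_1-p_0)^+=\int(p_0-p_1)^+\le\int\sqrt{(2\pi)^{-r/2}\delta\,p_0}=8^{r/4}\sqrt\delta\le M^{1/4}\Big(\frac{8^{1/4}}e\Big)^r\le m^{-2}.$$

Also $\int\Lambda^2p_1\le\mathbb E|g|^2\cdot\max_j|u_j|^2\le Cm^2$. By Cauchy–Schwarz, $\int\Lambda p_1\le\int\Lambda p_0+C$.

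*Gaussian answers are of little use.* Under $p_0$, the $y_i$ are independent $\mathcal N(0,2)$ variables. If the coefficients $c_i$ are predictable and $\sum c_i^2\le\beta^2$, then $\mathbb Ee^{t\sum c_iy_i}\le e^{t^2\beta^2}$. So the largest absolute value among $M'$ such sums has mean at most $2\beta\sqrt{\log 2M'}$.

For each $j$, let $\tau_j$ be the first $t$ with $\sum_{i\le t}(a_i^\top u_j)^2>20r$, or $r+1$ if there is none. The event $\{\tau_j\le t\}$ is determined by $y_1,\dots,y_{t-1}$. Split

$$y^\top A(y)u_j=\sum_{i<\tau_j}y_i\,a_i^\top u_j+\sum_{i\ge\tau_j}y_i\,a_i^\top u_j.$$

The first sum has $\beta^2=20r$. Its largest absolute value over $j$ has mean at most $2\sqrt{20r\log 2J}\le Cr$.

By (13), at most $M+2$ indices have $\tau_j\le r$. List them as $j_1,j_2,\dots$ in order of $\tau_j$, breaking ties by index. For each $l\le M+2$, consider the coefficients $\mathbf 1\{\tau_{j_l}\le i\}\,a_i^\top u_{j_l}$, taken to be zero if $j_l$ does not exist. They are predictable, because the part of the list with $\tau_j\le i$ is determined by $a_1,\dots,a_i$. Their squares sum to at most $Cm$. The largest absolute value of the second sum therefore has mean at most $C\sqrt{m\log(2M+4)}\le C\sqrt{m\log m}$. This proves (14). ∎

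### A.6 Proof of theorem 4.2

*Proof.* We may assume $k\le m/2$. Put

$$b=1+\big\lfloor(\theta\log(e/\theta))^{-1/2}\big\rfloor,\qquad t=\lfloor m/(b-1)\rfloor.$$

Then $b\ge2$ and $m/(2b)\le t\le m$. Connect in series $t$ stages of $b$ parallel arcs each, followed by one stage of $m-t(b-1)+1$ parallel arcs. The path polytope has dimension $m$, so logging one path at cost zero gives a blank instance.

Give the last stage zero costs. On the first $t$ stages use the cost vector $g=-\xi+\sigma G$, where $\xi$ is the indicator of a uniformly random path and $\sigma=b^{-2}$. As in every blank instance, path costs are shifted by a constant so that the logged path costs zero.

Fix a deterministic scheme, with answers $y\in\mathbb R^k$ and output $\hat z$. Its queries are orthonormal and the noise in each answer has conditional mean zero, so

$$\sum_i\mathbb Ey_i^2=k\sigma^2+\mathbb E|A(y)\xi|^2\le k\sigma^2+t.$$

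By (3), the differential entropy of $y$ given $\xi$ is $\frac k2\log(2\pi e\sigma^2)$. The Gaussian maximum entropy bound [10] then gives

$$\mathcal I:=I(\xi;y)\le\frac k2\log\Big(1+\frac{tb^4}k\Big).$$

For a fixed path $z$ we have $\mathbb Ee^{\xi^\top z}=(1+(e-1)/b)^t$. The variational formula for relative entropy [7, chapter 4] yields $\mathbb E\,\xi^\top\hat z\le\mathcal I+2t/b$.

The noise satisfies $\mathbb E\max_z\sigma G^\top z\le\sigma t\sqrt{2\log b}\le t/b$. Therefore the mean range of costs is at most $t(1+2/b)$, and the mean regret is at least

$$\mathbb E\,g^\top(\hat z-\xi)\ge t-\mathcal I-3t/b.$$

A scheme guaranteeing $\rho\ge0$ has mean regret at most $1-\rho$ times the mean range. Hence

$$\rho\le\frac5b+\frac k{2t}\log\Big(1+\frac{tb^4}k\Big)\le\frac5b+\theta b\log\Big(1+\frac{b^4}\theta\Big)\le C\sqrt{\theta\log(e/\theta)}.\qquad∎$$
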